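\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\usepackage{fullpage}

\def\gF{{\mathcal{F}}}
\def\gG{{\mathcal{G}}}
\def\gO{{\mathcal{O}}}
\def\gV{{\mathcal{V}}}
\def\gY{{\mathcal{Y}}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\m}{\text{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Revision Replaces Chain of Thought in Parallel Sampling,\\ and Remasking Does So Only on Two Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion language models (DLMs) can simulate a parallel sampler with a chain of thought (CoT) proportional to its width, provided they may remask or revise tokens. We show that for constant-depth samplers the width is irrelevant, and that the two mechanisms are very different. With revision, every constant-depth sampler of $n$ tokens over a vocabulary of size $q$ can be simulated to error $\varepsilon$ in two rounds with $\lceil 2\log_q(1/\varepsilon)\rceil$ CoT tokens, however many gates and random bits it uses. With remasking, the optimal sequence length is $(\max\{1,\kappa_q\}+o(1))n$, where $\kappa_q=2\log q/\log(2q+1)$. With neither mechanism it is $(2+o(1))n$. The two lower bounds hold relative to a random oracle and allow exponentially many rounds. Thus remasking matches revision on a binary vocabulary, and loses almost all of its advantage on a large one. We also separate the mechanisms unconditionally. A random permutation of $n$ symbols takes two rounds and no CoT with revision. With remasking it takes $\Theta(\log n)$ rounds, even with $n^{0.99}$ CoT tokens and computationally unbounded predictors.
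\end{abstract}

\section{Introduction}
A diffusion language model (DLM, \cite{austin,nie,song}) writes many tokens per round, but draws them independently given the current sequence. Any randomness that two tokens are to share must therefore be written into the sequence first. This makes sequence length a basic resource for parallel sampling. Extra positions, known as chain of thought (CoT), supply it directly. Two editing mechanisms allow positions to be reused: \emph{remasking} turns a token back into a mask, and \emph{revision} overwrites it with another token.

Jiang, Haghtalab and Chen~\cite{jhc} studied these resources through circuit complexity. They simulate a sampling circuit of depth $d$ and width $w$ in $d+1$ rounds, with length $w+O(\log d)$ under revision and $2w+O(\log d)$ under remasking. The width, which accounts for the random bits, can be an arbitrary polynomial in the output length. Much shorter sequences are known to suffice for special targets: with either mechanism, essentially no CoT is needed for parity~\cite{jhc} or for input--output pairs of regular languages~\cite{zhang}. These results leave two questions. \emph{How much CoT does a DLM need for a general target? And does it matter which editing mechanism it has?}

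We answer both questions for constant-depth samplers, which are the samplers that constant-round DLMs compete with. Table~\ref{tab:main} summarizes the answer.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Editing & CoT that suffices & Rounds & CoT that is necessary\\
\hline
Revision & $\lceil 2\log_q(1/\varepsilon)\rceil$ & $2$ & \\
Remasking, $q=2$ & $\lceil 2\log_2(1/\varepsilon)\rceil+1$ & $6$ & \\
Remasking, $q\ge3$ & $(\kappa_q-1+\eta)n$ & $O(1)$ & $(\kappa_q-1-\eta)n$\\
None & $n+\lceil 2\log_q(1/\varepsilon)\rceil$ & $2$ & $(1-\eta)n$\\
\hline
\end{tabular}
\caption{Simulating an arbitrary constant-depth sampler of $n$ tokens to error $\varepsilon\ge 1/\mathrm{poly}(n)$. Here $\kappa_q=2\log q/\log(2q+1)$ and $\eta>0$ is any constant. The last column is relative to a random oracle.}
\label{tab:main}
\end{table}

Our first result (Theorem~\ref{thm:revision}) is that revision makes CoT almost unnecessary. The CoT length does not depend on the size or width of the sampler, on its number of random bits, or on $n$. With a vocabulary of $10^5$ symbols, a single CoT token gives error below $0.4\%$. The proof shows that any sampler can run on a seed barely longer than its output, after a preprocessing step in which every bit reads only logarithmically many seed tokens.

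We then determine what remasking can do. On a binary vocabulary, five rounds of remasking simulate a round of revision exactly and in place (Theorem~\ref{thm:binary}). On a larger vocabulary, the length must grow by the factor $\kappa_q$, and this factor suffices (Theorems~\ref{thm:qary} and~\ref{thm:oracle}). The threshold comes from a count. A revision step offers a position $q^2$ transitions, while a masking step or an unmasking step offers $2q+1$, and $q^2\le 2q+1$ only for $q=2$. The binary vocabulary used in~\cite{jhc,zhang} is therefore the one case in which the mechanisms agree. At $q=2^{17}$, remasking needs about $0.89n$ CoT tokens, compared with $n$ for no editing at all.

The lower bounds in Table~\ref{tab:main} treat the sampler as a black box. Our last result does not. Uniform permutations of $n$ symbols take two rounds and no CoT with revision (Theorem~\ref{thm:permup}). With remasking and $K$ CoT tokens they take $\Omega(\log(n/(K+n^{2/3})))$ rounds, whatever the predictor and the policies compute (Theorem~\ref{thm:permlow}). To our knowledge, this is the first separation between remasking and revision in this model.

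\subsection{Related Work}
\paragraph{Expressiveness of DLMs.} The closest work after~\cite{jhc} is that of Zhang et al.~\cite{zhang}. For every binary regular language, they sample input--output pairs exactly in two rounds with revision and no CoT, or in four rounds with remasking and constant CoT. They also sample uniform accepted words in two rounds with revision and $O(\log(1/\varepsilon))$ CoT tokens. Theorem~\ref{thm:revision} extends this last guarantee to everything that $\AC^0$ can sample. Without editing, they prove unconditionally that exact constant-round sampling can require $n/\mathrm{polylog}(n)$ CoT tokens. Wen et al.~\cite{wen} prove linear round lower bounds for permutations under deterministic adaptive unmasking rules. Other recent separations compare diffusion paradigms given score oracles~\cite{chenwang}, or compare DLMs with quantum circuits~\cite{arunachalam}. In practice, both token editing~\cite{bie} and remasking~\cite{yao} have advocates.

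\paragraph{Randomness of samplers.} Dubrov and Ishai~\cite{di} asked how far the seed of a sampler with $n$ output bits can be shortened. For constant-depth samplers their seed has length at least $n^2$, and Artemenko and Shaltiel~\cite{as} reduced this to $n\cdot\mathrm{polylog}(n)$. Their generators are explicit. Ours is chosen at random and hard-wired, has seed length $n+\lceil2\log_2(1/\varepsilon)\rceil$, and lies in $\AC^0$. With a dense pairwise independent hash, which $\AC^0$ cannot compute, this seed length follows from the second-moment form of soft covering~\cite{wyner}. Sparse hashing has been analyzed for the opposite task of extraction~\cite{bg}, and Lovett and Viola~\cite{lv} applied hypercontractivity to samplers to prove lower bounds.

\paragraph{Rewriting codes and random oracles.} Our remasking constructions are in the spirit of codes for write-once and write-unidirectional memories~\cite{rs,simonyi}. Our oracle lower bound uses two known devices: finding likely queries by rerunning an algorithm~\cite{ir}, and removing nonuniformity by fixing a few oracle values~\cite{unruh,glmwz,cdgs}.

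\section{Preliminaries}
We use the model of~\cite{jhc}, keeping the vocabulary size as a parameter.

\paragraph{Notations.} The vocabulary is $\gV=\{0,\dots,q-1\}$ with $q\ge2$, and $\m$ is the mask. A \emph{word} is a string over $\gV\cup\{\m\}$, and $z^i$ is its $i$-th entry. We write $z'\preceq z$ if $z'$ is obtained by masking some positions of $z$, possibly none. There are exactly $(2q+1)^L$ pairs $z'\preceq z$ of length $L$. Hamming distance is $\dist$, the uniform distribution on $\{0,1\}^r$ is $U^r$, and
\[
\kappa_q=\frac{2\log q}{\log(2q+1)}.
\]
Error always means total variation distance. The \emph{overlap} of two distributions is $1-\TV(\mu,\nu)=\sum_y\min\{\mu(y),\nu(y)\}$.

\subsection{Diffusion Language Model}
A DLM of length $L$ starts from $\m^L$ and runs for $D$ rounds. Each round begins with an \emph{unmasking step}. Given the current word $z$, a policy $\gF(z)$ selects some masked positions, and each selected position $i$ receives an independent token from a predictor $p^i(\cdot|z)$. The last round fills all remaining masks, and the last $n$ positions are the output. The other $L-n$ positions are the CoT. A prompt, if present, is read-only and is not counted in $L$.

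\paragraph{Remasking.} In a DLM with remasking, every round but the last ends with a \emph{masking step}, in which a second policy $\gG$ reads the word and selects positions to mask.

\paragraph{Revision.} In a DLM with revision, $\gF$ may also select unmasked positions, which are then overwritten.

\medskip
The policy $\gF$ is deterministic unless stated otherwise, and $\gG$ may be randomized. Every evaluation of $p^i$, $\gF$ or $\gG$ uses fresh coins. Our upper bounds in Table~\ref{tab:main} use deterministic policies only, while our lower bounds for remasking allow both policies to be randomized. As in~\cite[Theorem~4.2]{jhc}, the predictor and policies may depend on the round number. This dependence can be removed with $D$ more tokens, revealed one per round. Our two-round constructions do not need it.

\subsection{Boolean Circuits}
Circuits have $\mathsf{NOT}$ gates and $\mathsf{AND}$ and $\mathsf{OR}$ gates of unbounded fan-in. Size counts inputs, gates and wires. The class $\AC^0$ consists of circuit families of constant depth and polynomial size, and is the usual abstraction of a constant-precision Transformer~\cite{li}. Tokens are encoded in binary, and each $p^i$, $\gF$ and $\gG$ is a circuit. A \emph{sampler} is a circuit $C:\{0,1\}^r\to\gV^n$, and its distribution is $C(U^r)$. We allow a predictor to draw a uniform token. If $q$ is not a power of two, $O(\log(Lq/\varepsilon))$ fair bits per token simulate a round of such draws to error $\varepsilon$.

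\section{DLMs with Revision Need Almost No Chain of Thought}
A predictor can evaluate a constant-depth sampler in one round. The difficulty is that all output positions must evaluate it on the same random bits, and there may be far more of these than the sequence can hold. This section removes that difficulty.

\subsection{Sampling without a Prompt}
In the following theorem one can always take $h=n$.

\begin{theorem}\label{thm:revision}
Let $1\le K\le h\le n$ be integers, let $\varepsilon=q^{-K/2}$, and let $C:\{0,1\}^r\to\gV^n$ be a sampler with at most $q^h$ distinct outputs. There is a two-round DLM with revision, of length $\max\{n,h+K\}$, that samples $C(U^r)$ to error $\varepsilon$. Its circuits have depth $\mathrm{depth}(C)+O(1)$ and size $\mathrm{size}(C)\cdot\mathrm{poly}(n,q,1/\varepsilon)$.
\end{theorem}

The construction expands a short seed with the following map.

\begin{definition}
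A \emph{random $w$-sparse map} $H:\gV^\ell\to\{0,1\}^r$ is given by
\[
H(s)^j=\bigoplus_{a=1}^{w}\varphi_{j,a}\big(s^{\,i_{j,a}}\big),\qquad j=1,\dots,r,
\]
where all the positions $i_{j,a}\in\{1,\dots,\ell\}$ and all the functions $\varphi_{j,a}:\gV\to\{0,1\}$ are uniform and independent.
\end{definition}

This map is far from pairwise independent, since nearby seeds have nearby images. However, a typical fiber of a high-entropy sampler is so small that even slight noise leaves it. The hypercontractive inequality makes this precise. Two uniform strings are \emph{$\rho$-correlated} if, independently in each coordinate, they are made equal with probability $\rho$ and are independent otherwise.

\begin{theorem}[{see \cite[Chapter 9]{odonnell}}]\label{thm:hc}
Let $A\subseteq\{0,1\}^r$ have density $\alpha$, and let $R,R'$ be $\rho$-correlated with $\rho\in[0,1]$. Then $\Pr[R\in A,\ R'\in A]\le\alpha^{2/(1+\rho)}$.
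\end{theorem}

\begin{lemma}\label{lem:seed}
Let $1\le K\le h$, $\ell=h+K$ and $w=\lceil20\ln(4\ell q^{K+1})\rceil$. Let $C$ be any function on $\{0,1\}^r$ with at most $q^h$ values, and let $\mu$ be the law of $C(U^r)$. For a random $w$-sparse map $H$, let $\nu_H$ be the law of $C(H(s))$ for uniform $s\in\gV^\ell$. Then
\[
\E_H\,\TV(\nu_H,\mu)\le q^{-K/2}.
\]
\end{lemma}

\begin{proof}
We bound the expectation of $\chi^2=\sum_y\nu_H(y)^2/\mu(y)-1$, where $y$ ranges over the values of $C$.

\medskip\noindent\textbf{Two seeds.} Suppose $s,s'$ differ in $t$ positions. With probability $\rho_t=(1-t/\ell)^w$, none of $i_{j,1},\dots,i_{j,w}$ is one of these positions, and then $H(s)^j=H(s')^j$ is a uniform bit. Otherwise the two bits are uniform and independent. Hence $H(s)$ and $H(s')$ are $\rho_t$-correlated. Put $\beta_t=(1-\rho_t)/(1+\rho_t)\in[0,1]$. Theorem~\ref{thm:hc}, applied to each fiber of $C$, and concavity give
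\[
\sum_y\frac{\Pr_H[C(H(s))=C(H(s'))=y]}{\mu(y)}\le\sum_y\mu(y)^{\beta_t}\le q^{h(1-\beta_t)}.
\]
Averaging over independent uniform $s,s'$, we obtain
\begin{equation}\label{eq:chi}
1+\E\chi^2\le\sum_{t=0}^{\ell}\binom{\ell}{t}(q-1)^tq^{-\ell}\cdot q^{h(1-\beta_t)}.
\end{equation}
The $t$-th term is at most $q^{-K}\binom{\ell}{t}q^{t-h\beta_t}$. Since $\rho_t\le e^{-wt/\ell}$, we have $\beta_t\ge\tanh(wt/(2\ell))\ge\frac34\min\{1,wt/(2\ell)\}$. Also $h\ge\ell/2$. We cover the sum by three ranges.

\medskip\noindent\textbf{Close seeds.} If $t\le2\ell/w$, then $h\beta_t\ge3wt/16$. By the choice of $w$,
\[
\binom{\ell}{t}q^{t-h\beta_t}\le\big(\ell q\,2^{-3w/16}\big)^t\le2^{-t}.
\]
These terms contribute at most $2q^{-K}$.

\medskip\noindent\textbf{Intermediate seeds.} If $2\ell/w<t\le\ell/20$, then $h\beta_t\ge3\ell/8$. The binary entropy of $1/20$ is below $0.29$, so $\sum_{t\le\ell/20}\binom{\ell}{t}q^t\le q^{0.34\ell}$. These terms contribute at most $q^{-K}$.

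\medskip\noindent\textbf{Distant seeds.} If $t>\ell/20$, then $1-\beta_t\le2\rho_t\le2e^{-w/20}\le1/(2\ell q^{K+1})$. Thus $q^{h(1-\beta_t)}\le\exp(q^{-K}/2)\le1+q^{-K}$. The weights in~\eqref{eq:chi} sum to one, so these terms contribute at most $1+q^{-K}$.

\medskip
Altogether $\E\chi^2\le4q^{-K}$. The lemma follows from $\TV\le\frac12\sqrt{\chi^2}$ and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:revision}]
By Lemma~\ref{lem:seed}, we can fix a $w$-sparse map $H$ with $\TV(\nu_H,\mu)\le\varepsilon$.

\medskip\noindent\textbf{The generation process.} The first round fills every position with a uniform token. Let $s$ be the first $h+K$ tokens. The second round overwrites the last $n$ positions with $C(H(s))$. This round is deterministic given the word, so its tokens are conditionally independent. The output has law $\nu_H$.

\medskip\noindent\textbf{Construction of the circuits.} The circuits tell the rounds apart by whether the first position is masked. Each $\varphi_{j,a}$ has a DNF with at most $q$ terms. The parity of $w$ bits has a DNF with at most $2^w=\mathrm{poly}(n,q,1/\varepsilon)$ terms. So $H$ has constant depth and size $r\cdot\mathrm{poly}(n,q,1/\varepsilon)$, and the predictor composes it with $C$.
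\end{proof}

\noindent\emph{Remark.} If the seed is written in separate CoT positions, nothing has to be overwritten. This gives a two-round DLM with no editing and $h+K$ CoT tokens, which is the last row of Table~\ref{tab:main}. For $q=2$, the lemma also shows that an $\AC^0$ sampler of $n$ bits can be approximated to any error $\varepsilon\ge1/\mathrm{poly}(n)$ by an $\AC^0$ sampler with $n+\lceil2\log_2(1/\varepsilon)\rceil$ random bits.

Unrolling a constant-round DLM gives a constant-depth sampler. Theorem~\ref{thm:revision} therefore compresses the CoT of every such DLM.

\begin{corollary}
Fix $q$ and $c$. The output of any constant-round $\AC^0$ DLM of polynomial length, with or without editing, can be sampled to error $n^{-c}$ by a two-round $\AC^0$ DLM with revision and $O(\log n)$ CoT tokens.
\end{corollary}

\subsection{Sampling with a Prompt}
A few more tokens make the construction work for all prompts at once.

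\begin{corollary}
Let $C:\gV^k\times\{0,1\}^r\to\gV^n$ be a circuit with $k\ge1$, let $1\le K\le n$, and let $\varepsilon=q^{-K/2}$. There is a two-round DLM with revision and $K+\lceil\log_q(k\ln q/\varepsilon^2)\rceil$ CoT tokens that samples $C(u,U^r)$ to error $2\varepsilon$ for every prompt $u\in\gV^k$. Its circuits have depth $\mathrm{depth}(C)+O(1)$ and size $\mathrm{size}(C)\cdot\mathrm{poly}(n,k,q,1/\varepsilon)$.
\end{corollary}

\begin{proof}
Let $J$ be the least power of $q$ with $J\ge k\ln q/\varepsilon^2$. Draw independent sparse maps $H_1,\dots,H_J$ as in Lemma~\ref{lem:seed} with $h=n$. For a fixed prompt, their errors are independent, lie in $[0,1]$, and have mean at most $\varepsilon$. By Hoeffding's inequality, the average error exceeds $2\varepsilon$ with probability at most $e^{-2J\varepsilon^2}<q^{-k}$. Hence one list works for all prompts. The first round uses $\log_qJ$ additional tokens to choose a uniform index $j$, and the second round writes $C(u,H_j(s))$. Convexity of $\TV$ gives the error bound.
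\end{proof}

\section{Remasking Matches Revision Only on Two Symbols}
The second round above destroys the seed and writes the output at the same moment. Remasking must erase before it writes. The output cannot be computed from part of the seed, and the seed need not be computable from the output. So there has to be a single step before which the word reveals the seed and after which it reveals the output. We show that the number of transitions available to this step determines the optimal length.

\subsection{Upper Bound}
A \emph{move} is the masking step of one round followed by the unmasking step of the next. We start with the binary case.

\begin{theorem}\label{thm:binary}
Let $q=2$. Any round of revision on a fully unmasked word of even length can be simulated exactly by five moves on the same positions. The depth of the circuits grows by an additive constant, and their size polynomially. If the round is deterministic, so are the moves.
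\end{theorem}

\begin{proof}
Split the positions into pairs. For a given pair, let $x$ be its old content and $y$ its new content. Given the old word, the values $y$ of different pairs are independent. The policy $\gG$ can draw them with the circuits of the revision round, as long as it can recover the old word.

\medskip\noindent\textbf{Move 1. Preparation.} Only the pairs with $x=11$ act, and they draw $y$ now. Such a pair is masked to $\m1$ if $y=00$, to $\m\m$ if $y=01$, and to $1\m$ if $y=10$. It is left alone if $y=11$. The unmasking step turns $\m\m$ into $\m0$. The old word is still recoverable, since every pair containing a mask had $x=11$.

\medskip\noindent\textbf{Move 2. The switch.} The other pairs draw $y$ now. Every pair is then masked to the entry of the following table.
\[
\begin{array}{c|cccc}
 & y=00 & y=01 & y=10 & y=11\\ \hline
x=00 & 00 & \m0 & 0\m & \m\m\\
x=01 & \m1 & 01 & 0\m & \m\m\\
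x=10 & 10 & \m0 & 1\m & \m\m\\
x=11 & \m1 & \m0 & 1\m & \m\m
\end{array}
\]
In the first three rows, every entry is obtained from $x$ by masking. In the last row, the first three entries are already in place, and a pair that still reads $11$ has $y=11$. No word occurs in two columns, so each pair now determines its $y$. The word $11$ does not occur at all, and the unmasking step turns $\m\m$ into $11$.

\medskip\noindent\textbf{Moves 3 to 5. Decoding.} Each of these moves masks certain pairs completely and refills them with a fixed word. Move 3 sends $10$ and $\m1$ to $00$. Move 4 sends $0\m$ and $1\m$ to $10$. Move 5 sends $\m0$ to $01$. Every pair now reads $y$. Apart from drawing $y$, all rules are tables of constant size.
\end{proof}

With Theorem~\ref{thm:revision}, and one more token if the length is odd, this gives the second row of Table~\ref{tab:main}. Applied to the revision simulation of~\cite{jhc} for circuits of any depth, it also lowers the length needed with remasking from about twice the width to about the width, at five times the number of rounds.

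For larger vocabularies we need longer blocks and a table found by the probabilistic method.

\begin{theorem}\label{thm:qary}
Fix $q\ge3$ and $\eta>0$. Let $C:\{0,1\}^r\to\gV^n$ be a sampler, let $1\le K\le n$, and let $\varepsilon=q^{-K/2}$. There is a DLM with remasking and deterministic policies that samples $C(U^r)$ to error $\varepsilon$ in $O_{q,\eta}(1)$ rounds, with length $(\kappa_q+\eta)(n+K)+O_{q,\eta}(1)$. Its circuits have depth $\mathrm{depth}(C)+O(1)$ and size $\mathrm{size}(C)\cdot\mathrm{poly}(n,1/\varepsilon)$.
\end{theorem}

We use Janson's inequality in the following form.

\begin{theorem}[{\cite[Theorem 2.14]{jlr}}]\label{thm:janson}
Choose each element of a finite set independently, and let $X$ count the members of a given family of subsets that are chosen entirely. Let $\bar\Delta$ be the sum, over ordered pairs of intersecting members (equal ones included), of the probability that both are chosen entirely. Then $\Pr[X=0]\le\exp(-(\E X)^2/(2\bar\Delta))$.
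\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:qary}]
Let $b=(2q+1)k$ for a large constant $k$.

\medskip\noindent\textbf{The transition graph.} Call a word of length $b$ \emph{upper} if it has exactly $k$ masks, and \emph{lower} if it has exactly $(q+1)k$. Join an upper word $u$ to a lower word $v$ when $v\preceq u$. The number of edges is
\[
E=\frac{b!}{k!\,(qk)!\,(qk)!}\,q^{2qk}\ge\frac{(2q+1)^b}{(b+1)^2},
\]
since this is the largest term in the multinomial expansion of $(1+q+q)^b$. An upper word has degree $\binom{2qk}{qk}\le q^{2qk}$, which is at most the number of upper words. A lower word has degree $\binom{(q+1)k}{qk}q^{qk}$, which is at most the number $\binom{b}{qk}q^{qk}$ of lower words. Hence all degrees are at most $\sqrt E$.

\medskip\noindent\textbf{The table.} Let $a$ be the largest integer with $q^a\le\sqrt E/(7\ln E)$. Then $a\le b$, because $2q+1\le q^2$. Moreover $b/a\to\kappa_q$ as $k\to\infty$, and we fix $k$ with $b/a\le\kappa_q+\eta$.

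Label every upper and lower word with an independent uniform element of $\gV^a$. For $x,y\in\gV^a$, let $X$ count the edges whose upper end has label $x$ and whose lower end has label $y$. With $\lambda=\sqrt E/q^a\ge7\ln E$, the degree bound gives $\E X=\lambda^2$ and $\bar\Delta\le\lambda^2(1+2\lambda)\le3\lambda^3$. By Theorem~\ref{thm:janson}, $\Pr[X=0]\le e^{-\lambda/6}<1/E$. There are at most $E$ pairs $(x,y)$. So we can fix a labeling with such an edge $(u_{xy},v_{xy})$ for every pair.

\medskip\noindent\textbf{The generation process.} Take the DLM of Theorem~\ref{thm:revision} with $h=n$, and pad its $n+K$ positions to a multiple of $a$. Group them into blocks of $a$, and assign $b-a$ new CoT positions to each block. The \emph{plain form} of $x\in\gV^a$ is $x0^{b-a}$. The first round writes the plain form of a uniform $x$ in every block. The revision round would now replace each $x$ by a target $y$, which is a deterministic function of all the $x$'s. We do this in three stages.

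\begin{enumerate}
\item For each pair $(x,y)$ in turn, make one move. It completely masks the blocks that hold the plain form of $x$ and have target $y$, and then writes $u_{xy}$ in every completely masked block.
\item In a single masking step, change every block from $u_{xy}$ to $v_{xy}$. The following unmasking step does nothing.
\item For each $y$ in turn, make one move. It completely masks the blocks that hold a lower word with label $y$, and then writes the plain form of $y$ in every completely masked block.
\end{enumerate}

Plain, upper, lower and completely masked words have different numbers of masks, so these rules are unambiguous. Before each masking step of the first two stages, every block is plain or upper, and reveals its $x$. Thus $\gG$ can recompute all targets with one copy of $C\circ H$. Everything else is a table of constant size. After $q^{2a}+1+q^a$ moves, every block holds the plain form of its target.
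\end{proof}

\subsection{Lower Bound}
All our constructions use $C$ only by evaluating it. They remain valid when $C$ is an arbitrary function supplied as an oracle gate. We now show that in this setting their lengths are optimal. The \emph{total size} of a DLM is the sum of the sizes of its circuits over all rounds. In the next theorem the DLM may be chosen after $C$.

\begin{theorem}\label{thm:oracle}
Fix $q\ge2$ and $\eta\in(0,1)$. There is $c>0$ such that the following holds with probability $1-o(1)$ over a uniformly random function $C:\{0,1\}^r\to\gV^n$, where $r=\lfloor(1-\eta/2)n\log_2q\rfloor$. Consider any DLM with $C$-gates and total size at most $2^{cn}$ that has either
\begin{enumerate}
\item[(a)] remasking, possibly randomized policies, and length $L\le(\kappa_q-\eta)n$, or
\item[(b)] no editing, a deterministic policy, and length $L\le(2-\eta)n$.
\end{enumerate}
Its output is at distance at least $1-2^{-cn}$ from $C(U^r)$.
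\end{theorem}

For $q\ge3$ and small $\eta$, this is an exponential gap at length $L=n$. Revision needs two rounds and polynomial size for this target, while remasking needs exponential total size.

\begin{proof}
We take $n$ large throughout.

\medskip\noindent\textbf{Notations.} Let $N=q^n$, $R=2^r$ and $Q=\lceil2^{cn}\rceil$, so that $N^{1-\eta/2}/2\le R\le N^{1-\eta/2}$. We call the inputs of $C$ \emph{seeds}. A run consists of $T$ steps, masking or unmasking, and $z_t$ is the word before step $t$. A \emph{call} is one evaluation of $\gF$, $\gG$ or some $p^i$. We evaluate every $p^i$ in every unmasking step, even if its token is not used, and order the calls of a step arbitrarily. Given $C$, a call in step $t$ depends only on $z_t$ and its own coins. The numbers of steps, calls and oracle queries in a run are each at most $Q$. Put $m=Q^4$ and $J=4mQ^2$.

There are at most $2^{Q^2}$ DLMs of total size at most $Q$. Fix one that satisfies (a) or (b), and let $\gO$ be the set of functions $C$ for which its output has overlap more than $1/Q$ with $C(U^r)$. By a union bound, it is enough to show that $\gO$ has density less than $2^{-Q^3}$. Suppose not.

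\medskip\noindent\textbf{High-level idea.} If a run outputs $C(s)$, consider the last step that queries $s$. The word before this step typically determines a short list containing $s$, and the word after it determines a short list containing $C(s)$. Neither list uses the value $C(s)$. Each possible transition therefore serves only about $1/N$ seeds in expectation, and serving all $R$ seeds takes about $NR$ transitions.

\medskip\noindent\textbf{Removing the dependence on $C$.} Let $\pi$ be a partial assignment to $C$ of largest size such that
\[
\Pr_{C\in\gO}[C\text{ extends }\pi]\ge(e^{1/J}/N)^{|\pi|}.
\]
The empty assignment qualifies. The left side is at most $2^{Q^3}N^{-|\pi|}$, so $|\pi|\le JQ^3$. Let $\gO_\pi$ consist of the members of $\gO$ that extend $\pi$, and call a seed \emph{free} if $\pi$ does not assign it. By maximality, any assignment to $j$ free seeds has probability at most $(e^{1/J}/N)^j$ in $\gO_\pi$. Summing over the leaves of a decision tree gives the following.

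\begin{quote}
($*$) If an event is decided by a randomized algorithm with at most $J$ queries, its probability for uniform $C\in\gO_\pi$ is at most $e$ times its probability for a uniform extension $C$ of $\pi$.
\end{quote}

Until the last part of the proof, $C$ is a uniform extension of $\pi$, and sums over $s$ range over free seeds.

\medskip\noindent\textbf{Probes and witnesses.} For every $t\le T+1$ and every word $z$, take $m$ independent runs of the DLM started from $z$ at step $t$. We call them \emph{probes}. At $t=T+1$ a probe just returns the output part of $z$. Let $A(t,z)$ be the set of seeds that these probes query. Let $B_s(t,z)$ be the set of outputs of those probes that never query $s$.

In case (a), a \emph{witness} is a triple $(t,z,z')$ with $z'\preceq z$ if step $t$ masks, and $z\preceq z'$ if it unmasks. It \emph{exposes} $s$ if $s\in A(t,z)$ and $C(s)\in B_s(t+1,z')$.

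In case (b), a witness is a pair $(t,u)$ with $u\in\gV^L$. Replay the first $t-1$ steps of the deterministic policy, copying each revealed token from $u$, and let $z$ be the resulting word. The witness exposes $s$ if two conditions hold: $s$ is queried in the replay or lies in $A(t,z)$, and $C(s)$ equals the output part of $u$.

The number of witnesses is $T(2q+1)^L$ in case (a) and $Tq^L$ in case (b). Both are at most $QN^{2-\eta}$.

Fix a witness, a free seed $s$, all coins, and all values of $C$ except $C(s)$. This determines whether the first condition for exposure holds, because an algorithm does not see $C(s)$ before it first queries $s$. It also determines a list of at most $m$ values in which the second condition requires $C(s)$ to lie. For any $C$, at most $2mQ$ seeds satisfy the first condition. Hence
\begin{equation}\label{eq:exposed}
\sum_{\text{witnesses}}\ \sum_s\Pr[\text{the witness exposes }s]\le QN^{2-\eta}\cdot\frac{2m^2Q}{N}.
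\end{equation}

\medskip\noindent\textbf{Outputs come from exposed seeds.} Take one more run from $\m^L$, with independent coins, and call it the main run. Its witnesses are the triples $(t,z_t,z_{t+1})$ in case (a), and the pairs $(t,z_{T+1})$ in case (b). In the latter case the replay reproduces $z_t$. Let $\mathcal{E}_s$ be the event that the main run outputs $C(s)$ but none of its witnesses exposes $s$. Then $\mathcal{E}_s$ implies one of the following.

\begin{enumerate}
\item[(i)] The output is $C(s)$, and no call queries $s$.
\item[(ii)] The output is $C(s)$, and exactly one call queries $s$. In case (b), this is a predictor call.
\item[(iii)] A call in some step $t$ queries $s$ after an earlier call has done so, and $s\notin A(t,z_t)$.
\item[(iv)] The output is $C(s)$, the last query to $s$ is in some step $t$, and $C(s)\notin B_s(t+1,z_{t+1})$.
\end{enumerate}

Indeed, suppose at least two calls query $s$, the last of them in step $t$. If (iii) and (iv) both fail, the witness of step $t$ exposes $s$. In case (b), a query by the deterministic policy is repeated by every probe at that step, so it also leads to exposure. We now bound the probability of each event, summed over $s$.

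For (i), the sum is at most $R/N$.

For (ii), fix all coins and all values except $C(s)$. This determines whether $s$ is queried, and which call queries it first. If no other call queries $s$, the output is determined by the result of that call. A predictor call has $q\le N^{7/8}$ possible results. A policy call in case (a) has at most $2^L\le N^{2/\log_25}\le N^{7/8}$. Thus (ii) has probability at most $N^{-1/8}\Pr[s\text{ is queried}]$, and the sum is at most $QN^{-1/8}$.

For (iii), fix $C$ and a call, and condition on the main run before this call. This determines $z_t$ and at most $Q$ previously queried seeds. Suppose the call queries one such seed with probability $\theta$. Each probe at $(t,z_t)$ makes the same call independently. The probability that the main run queries the seed while no probe does is therefore at most $\theta(1-\theta)^m\le1/m$. Summing over seeds and calls gives $Q^2/m$.

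For (iv), fix $C$ and $t$, and condition on the main run through step $t$. For each of the at most $Q$ seeds $s$ queried in step $t$, let $\theta$ be the probability that the rest of the run outputs $C(s)$ without querying $s$. Each probe at $(t+1,z_{t+1})$ does so with the same probability. We again get $\theta(1-\theta)^m\le1/m$, and a sum of at most $Q^2/m$. In total,
\begin{equation}\label{eq:unexposed}
\sum_s\Pr[\mathcal{E}_s]\le\frac RN+QN^{-1/8}+\frac{2Q^2}{m}.
\end{equation}

\medskip\noindent\textbf{Bounding the overlap.} Let $X$ be the set of seeds that are assigned by $\pi$ or exposed by some witness. Let $Z$ be the number of ordered pairs $s\ne s'$ with $s$ free and $C(s)=C(s')$. Then $\E Z\le R^2/N$. The target gives the set $C(X)$ mass at most $(|X|+Z)/R$. If the main run outputs a value of $C$ outside $C(X)$, some $\mathcal{E}_s$ occurs. So for every $C$ and every outcome of the probes, the overlap is at most
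\[
\frac{|X|+Z}{R}+\sum_s\Pr[\mathcal{E}_s\mid C,\text{ probes}].
\]
Each event in~\eqref{eq:exposed}, each $\mathcal{E}_s$, and each collision is decided by at most $J$ queries. We now average over $C\in\gO_\pi$ and apply ($*$) term by term:
\[
\frac1Q<\frac{JQ^3}{R}+e\left(\frac{2m^2Q^2N^{1-\eta}}{R}+\frac{2R}{N}+QN^{-1/8}+\frac{2Q^2}{m}\right)
\le\frac{2e}{Q^2}+O\big(Q^{10}N^{-\min\{\eta/2,\,1/8\}}\big).
\]
For small enough $c$, this is a contradiction.
\end{proof}

\section{Revision is Unconditionally Faster than Remasking}
We now give a separation with no oracle and no limit on the computation of the remasking model. In this section $q=n$, and the target $\Pi_n$ is the uniform distribution on \emph{permutations}, the strings in $\gV^n$ that contain every symbol once.

\subsection{Upper Bound}
We use the following known sampler.

\begin{theorem}[\cite{mv,hagerup}; see \cite{viola}]\label{thm:mv}
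There are $\AC^0$ circuits that sample $\Pi_n$ to error $2^{-n}$.
\end{theorem}

\begin{theorem}\label{thm:permup}
For every constant $c\ge1$ and large $n$, an $\AC^0$ DLM with revision and no CoT samples $\Pi_n$ to error $n^{-c}$ in two rounds. A DLM with remasking, no CoT and unrestricted predictors does so in $\lceil(c+1)\ln n\rceil$ rounds.
\end{theorem}

\begin{proof}
Modify the sampler of Theorem~\ref{thm:mv} to output the identity whenever its output repeats a symbol. It stays in $\AC^0$, and its error does not grow. Let $K=\lceil2c\rceil+2$. The sampler has at most $n!\le n^{n-K}$ outputs, so Theorem~\ref{thm:revision} applies with $h=n-K$. The length is $n$, and the error is at most $n^{-K/2}+2^{-n}\le n^{-c}$.

With remasking, fill each mask with a uniform missing symbol, and then mask all but the leftmost occurrence of each symbol. A round that starts with $m$ missing symbols leaves $m(1-1/m)^m\le m/e$ of them in expectation. After $D$ rounds, the output is a permutation except with probability $ne^{-D}$. The process is invariant under renaming symbols, so all permutations are equally likely.
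\end{proof}

\subsection{Lower Bound}
The logarithm cannot be avoided with $n^{1-\Omega(1)}$ CoT tokens, and a constant number of rounds requires $\Omega(n)$ of them.

\begin{theorem}\label{thm:permlow}
Consider a $D$-round DLM with remasking, $K$ CoT tokens, arbitrary predictors and arbitrary randomized policies. If
\[
D\le\log_{201}\frac{n}{K+n^{2/3}},
\]
then its output is at distance at least $1-\exp(-\Omega(n^{2/3}))$ from $\Pi_n$.
\end{theorem}

A fast sampler has a round that supplies nearly all of the missing symbols. Independent draws can do this only if they are nearly deterministic. The output must then be encoded almost entirely in the word before that round, and this word has too many masks to encode a typical permutation.

We use the bounded differences inequality~\cite{mcdiarmid}. If a function of at most $m$ independent variables changes by at most one when one variable changes, then it exceeds its mean by $\delta m$ with probability at most $e^{-2\delta^2m}$. The same bound holds for falling below the mean.

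\begin{proof}
Let $B=K+n^{2/3}$.

\medskip\noindent\textbf{Notations.} For a word $z$, let $P(z)$ be the set of its masked output positions, and let $m(z)$ be the number of symbols missing from its output part. Then $|P(z)|\le m(z)$. Let $z_t$ be the word at the start of round $t$, and let $y$ be the final output. We may assume that the predictor draws a \emph{proposal} for every masked position, and that $\gF$ decides which proposals are written. Let $\hat z_t\in\gV^n$ be the output part of $z_t$ with all proposals inserted. Let $f_t(z)\in\gV^n$ be the output part of $z$ with each mask replaced by its most likely proposal in round $t$, breaking ties in a fixed way.

\medskip\noindent\textbf{Finding a decisive round.} Put $M_t=\sum_{t'\ge t}m(z_{t'})$, so that $M_1\ge n$ and $M_{D+1}=0$. A position where $y$ differs from $\hat z_t$ is masked at the start of some later round. Hence $\dist(y,\hat z_t)\le M_{t+1}$.

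If $m(z_t)<200(M_{t+1}+B)$ for all $t$, then $M_t+B<201(M_{t+1}+B)$ for all $t$. This gives $n<201^DB$, contrary to the hypothesis. So every run has a round $t$ with
\begin{equation}\label{eq:decisive}
m(z_t)\ge200B\qquad\text{and}\qquad\dist(y,\hat z_t)\le m(z_t)/200.
\end{equation}

\medskip\noindent\textbf{Successful proposals are nearly deterministic.} Fix $t$ and condition on $z_t=z$. Write $m=m(z)$ and $P=P(z)$, and let $S$ be the set of symbols missing from $\hat z_t$. We claim that
\begin{equation}\label{eq:rigid}
\Pr\big[\,|S|\le m/200\ \text{ and }\ \dist(\hat z_t,f_t(z))>m/8\,\big]\le e^{-m/20000}.
\end{equation}
If $\E|S|>m/100$, this follows from bounded differences applied to $|S|$. So assume $\E|S|\le m/100$.

Call $i\in P$ \emph{wasted} if its proposal also occurs at another position of $\hat z_t$, and let $W$ count the wasted positions. The proposals supply $m-|S|$ new symbols. Each comes from one position that is not wasted, or from at least two that are. Thus $m-|S|\le|P|-W/2$, and so $W\le2|S|$.

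Let $\xi_i$ be the proposal at $i$, and let $\xi_i'$ be an independent copy. Then
\[
\Pr[\xi_i\ne f_t(z)^i]=1-\max_vp^i(v|z)\le\Pr[\xi'_i\ne\xi_i].
\]
If $\xi'_i\ne\xi_i$, then either $\xi'_i$ occurs in $\hat z_t$ at a position other than $i$, or $\xi'_i\in S$. The first of these events has the same probability as $i$ being wasted. For a symbol $v$ missing from the output part of $z$, put $\lambda_v=\sum_{i\in P}p^i(v|z)$ and $\sigma_v=\Pr[v\in S]$. Independence gives $\sigma_v\le e^{-\lambda_v}$, so $\lambda_v\sigma_v\le\lambda_ve^{-\lambda_v/2}\sqrt{\sigma_v}\le\sqrt{\sigma_v}$. Summing over $i$ and using Cauchy--Schwarz,
\[
\E\,\dist(\hat z_t,f_t(z))\le\E W+\sum_v\lambda_v\sigma_v\le2\E|S|+\sqrt{m\,\E|S|}\le0.12m.
\]
Since $1/8=0.12+1/200$, bounded differences applied to this distance proves~\eqref{eq:rigid}.

\medskip\noindent\textbf{A set containing the likely permutations.} Let $\gY$ be the set of permutations $y$ for which there are $t\le D$ and a word $z$, with $m=m(z)\ge200B$, such that
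\begin{itemize}
\item $y$ disagrees with at most $m/200$ of the unmasked output tokens of $z$, and
\item $\dist(y,f_t(z))\le0.13m$.
\end{itemize}
Suppose the output $y$ is a permutation and $t$ satisfies~\eqref{eq:decisive}. Then $\hat z_t$ misses at most $m(z_t)/200$ symbols. Unless the event in~\eqref{eq:rigid} occurs in round $t$, the triangle inequality shows that $y\in\gY$. By a union bound over the rounds with $m(z_t)\ge200B$, the output is a permutation outside $\gY$ with probability at most $De^{-B/100}$.

\medskip\noindent\textbf{Counting this set.} Take $y\in\gY$ with its $t$ and $z$. Let $I$ be the set of output positions at which $z$ does not show the token of $y$, and let $j=|I|$. The other $n-j$ positions show distinct symbols, so $j\ge m\ge200B$. Given $j$, we describe $y$ by the following data.
\begin{itemize}
\item The round $t$, the set $I$, and the tokens of $y$ outside $I$. There are at most $D\binom nj\,n!/j!$ choices.
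\item The unmasked positions of $z$ in $I$, their tokens, and the $K\le j/200$ CoT entries of $z$. There are at most $2^j(n+1)^{j/100}$ choices. We now know $z$, and hence $f_t(z)$.
\item The positions in $I$ where $y$ differs from $f_t(z)$, and the tokens of $y$ there. There are at most $2^jn^{0.13j}$ choices.
\end{itemize}
Since $\binom nj/j!\le(e^2n/j^2)^j$, we obtain
\[
\frac{|\gY|}{n!}\le D\sum_{j\ge200n^{2/3}}\left(\frac{4e^2\,n\,(n+1)^{0.14}}{j^2}\right)^j=\exp(-\Omega(n^{2/3})).
\]
The overlap with $\Pi_n$ is at most $|\gY|/n!+De^{-B/100}$. As $D=O(\log n)$, the theorem follows.
\end{proof}

\noindent\emph{Remark.} The proof never uses that $\gF$ is independent of the proposals. It therefore also covers confidence-based decoding, where the policy sees the proposed tokens before deciding which to keep.

\section{Conclusion}
For constant-depth samplers, the sequence length that a DLM needs depends on its editing mechanism and its vocabulary, and not on the width of the sampler. Per output token, the optimal length of a black-box simulation is $1$ with revision, $\max\{1,\kappa_q\}$ with remasking, and $2$ with neither. Permutations separate the two mechanisms even when computation is free. In particular, conclusions about remasking that are proved for a binary vocabulary need not carry over to larger ones.

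Our general simulation is approximate and nonuniform, and we do not know whether an exact or explicit one exists with comparable CoT. It also remains open to prove the bound $\kappa_q$ for a fixed vocabulary without an oracle.

\end{document}
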